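# Smoothness of Markov maps between maximal exponential models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov kernel sends each maximal exponential model into another one. We determine when this map is differentiable, of class $C^k$ or analytic in the Pistone–Sempi charts. On any probability space, the answer is given by the conditional variances of rare events. On atomless sample spaces, it becomes a hierarchy of hypercontractivity properties; for instance, a kernel whose output never determines its input is analytic on a maximal exponential model if and only if it sends that model into one open mixture model. It follows that restrictions along a Brownian filtration and, on atomless spaces, proper mixtures with a fixed density are locally Lipschitz but nowhere differentiable. Examples of convolutions show that every order of smoothness occurs.

## 1. Introduction

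Markov kernels have served as the morphisms of Information Geometry since the work of Chentsov [5]. Between finite sample spaces they induce analytic maps of positive densities. On a general sample space, Pistone and Sempi [11] made the positive densities into a Banach manifold modelled on an exponential Orlicz space, whose components are the maximal exponential models $\mathcal E(p)$; see also Cena and Pistone [4]. Santacroce, Siri and Trivellato [13] characterized these models and the open mixture models $\mathcal M(p)$. They also proved that $\mathcal E(p)$ is convex and that the restrictions $q\mapsto q_t=\mathbb E_\mu(q|\mathcal F_t)$ along a filtration preserve $\mathcal E(1)$.

Mixing and restricting are both Markov kernels, so these results suggest a question: *are the two operations smooth maps of the manifold, and which Markov kernels are?*

The closest earlier work concerns the form of such maps and of their derivatives. Pistone and Rogantin [10] studied the atlas under measurable transformations of the sample space. Lods and Pistone [7] built the Boltzmann operator from conditioning and marginalization. Pistone [9] computed in the mixture charts that the derivative of marginalization is a conditional expectation. Ay, Jost, Lê and Schwachhöfer [2] associate a formal derivative with a kernel acting on roots of measures, where the map need not be $C^1$. That superposition operators often fail to be differentiable is classical; see Appell and Zabrejko [1]. We know of no characterization of the kernels that are differentiable in the Orlicz charts.

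In this paper we give one for every order of smoothness. Theorems 4.1 and 4.3 hold on any probability space. Roughly speaking, a kernel is $C^k$ exactly when its output leaves an event of probability $e^{-s}$ in doubt with probability decaying faster than every $e^{-\lambda s^k}$. They also show that smoothness can be tested along exponential arcs.

On atomless sample spaces the criterion takes a more familiar form (Theorem 4.6 and Corollary 4.7). Suppose for simplicity that the output never determines the input. Let $T$ be the induced map and $S_p$ the conditional expectation under $p$ given the output.

| Regularity of $T$ | Necessary and sufficient condition |
|---|---|
| Differentiable at $p$ | $S_p:L^a\to L^b$ with $b/a$ arbitrarily large |
| $C^1$ on $\mathcal E(p)$ | $S_p:L^a\to L^b$ for all $1<a,b<\infty$ |
| $C^k$ on $\mathcal E(p)$ | $\lvert\log(Tq/Tp)\rvert^k$ has all exponential moments, for all $q\in\mathcal E(p)$ |
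| Analytic on $\mathcal E(p)$ | $T(\mathcal E(p))\subseteq\mathcal M(Tp)$ |

For restrictions on atomless spaces there is a dichotomy: they are either analytic everywhere or differentiable nowhere. The filtration used in the examples of [13] is of the first kind, and the Brownian filtration is of the second.

Section 2 collects the facts on Orlicz spaces that we need. Section 3 introduces Markov maps and the rate that governs their regularity. The characterizations are proved in Sections 4.1 and 4.2, and they are applied to filtrations in Section 4.3 and to mixtures and convolutions in Section 4.4.

## 2. Preliminaries on Orlicz spaces and exponential models

Let $(\mathcal X,\mathcal A,\mu)$ be a probability space and $\mathcal F\subseteq\mathcal A$ a $\sigma$-algebra. We write $\mathcal P(\mathcal F)$ for the set of a.s. positive $\mathcal F$-measurable densities. For $p\in\mathcal P(\mathcal F)$, the symbols $\mathbb P_p$ and $\mathbb E_p$ refer to $p\,d\mu$.

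Let $\Phi_1=\cosh-1$. The Orlicz space $L^{\Phi_1}(p)$ carries the norm $\|\cdot\|$ whose closed unit ball is $\{f:\mathbb E_p\cosh f\le2\}$. We denote by $\mathbb L$ its subspace of $\mathcal F$-measurable elements and by $\mathcal B$ the closed unit ball of $\mathbb L$. If $\|f\|\le1$, then
$$\mathbb E_pe^{|f|}\le4,\qquad \mathbb P_p(|f|>s+2)\le e^{-s}.\tag{1}$$
For a non-null event $A$ we have $1/\|1_A\|=\operatorname{arccosh}(1+1/\mathbb P_p(A))$, so
$$\log\frac1{\mathbb P_p(A)}\le\frac1{\|1_A\|}\le\log\frac4{\mathbb P_p(A)}.\tag{2}$$
By Fatou's lemma, the norm is lower semicontinuous and $\mathcal B$ is complete for convergence in probability.

For centred $u\in\mathbb L$ put $K_p(u)=\log\mathbb E_pe^u$. The maximal exponential model $\mathcal E(p)$ consists of the densities $e^{u-K_p(u)}p$ with $u$ in the interior of the convex set $\{K_p<\infty\}$, and $u$ is the coordinate in the chart at $p$. Changes of chart are continuous and affine, and $K_p$ is analytic on the open unit ball; see [4] or Pistone [8, Propositions 3 and 6]. An *exponential arc* through $q$ is a curve $q(t)\propto e^{th}q$, that is, a straight line in the charts.

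**Theorem 2.1** ([13, Theorems 4.7 and 4.11]). *Let $p,q\in\mathcal P(\mathcal F)$. Then $q\in\mathcal E(p)$ if and only if*
$$\mathbb E_p\big[(q/p)^{1+\varepsilon}+(q/p)^{-\varepsilon}\big]<\infty\quad\text{for some }\varepsilon>0,$$
*and in this case $\mathcal E(q)=\mathcal E(p)$. Moreover, $q$ belongs to the open mixture model $\mathcal M(p)$ if and only if $\log(q/p)\in L^\infty$.*

Throughout, $k\in\{1,2,\dots\}\cup\{\omega\}$, and $C^\omega$ means real analytic.

**Definition 2.2.** For finite $k$, let $H_k$ be the vector space of random variables $f$ with $\mathbb E_pe^{\lambda|f|^k}<\infty$ for all $\lambda>0$. A family is *bounded in $H_k$* if, for each $\lambda$, these expectations are bounded over the family. We put $H_\omega=L^\infty$, with its usual bounded sets.

By Theorem 2.1 and Hölder's inequality, $H_k$ is the same for all densities in $\mathcal E(p)$.

**Lemma 2.3.** *If $f_n\to0$ in probability and $\sup_n\mathbb E_pe^{\lambda|f_n|}<\infty$, then $\limsup_n\|f_n\|\le2/\lambda$.*

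*Proof.* The variables $\cosh(\lambda f_n/2)$ are bounded in $L^2$ and tend to $1$ in probability. Their expectations therefore tend to $1$. ∎

The next lemma adapts the category argument of Saks [12].

**Lemma 2.4.** *Let $\mathcal B^d$ be a countable union of sets $F_m$ that are closed for convergence in probability. Then there are an index $m$, bounded $w_1,\dots,w_d\in\mathcal B$ and a number $s_0$ such that*
$$(w_1+x_11_A,\dots,w_d+x_d1_A)\in F_m$$
*whenever $s\ge s_0$, $A\in\mathcal F$, $\mathbb P_p(A)\le e^{-s}$ and all $|x_i|\le s/2$.*

*Proof.* By Baire's theorem some $F_m$ has nonempty interior. Bounded functions $w$ with $\mathbb E_p\cosh w<2$ are dense in $\mathcal B$ for convergence in probability, so we can choose an interior point with such coordinates $w_i$. For large $s$,
$$\mathbb E_p\cosh(w_i+x_i1_A)\le\mathbb E_p\cosh w_i+e^{\|w_i\|_\infty-s/2}<2.$$
The perturbed point thus lies in $\mathcal B^d$, and it differs from $(w_i)$ with probability at most $e^{-s}$. ∎

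## 3. Markov maps and rare events

**Definition 3.1.** Let $\mathcal G\subseteq\mathcal A$ be a second $\sigma$-algebra. The associated *Markov map* is
$$T:\mathcal P(\mathcal F)\to\mathcal P(\mathcal G),\qquad Tq=\mathbb E_\mu(q|\mathcal G).$$

Every Markov kernel acts in this way: let $\mu$ be the joint law of an input $X$, drawn from the reference measure, and of the output $Y$, and take $\mathcal F=\sigma(X)$, $\mathcal G=\sigma(Y)$. The charts involve only ratios of densities, so reference measures may be replaced by equivalent ones.

Fix $p\in\mathcal P(\mathcal F)$. Bayes' formula gives $Tq/Tp=\mathbb E_p(q/p\,|\mathcal G)$, and on $\mathcal G$-measurable functions the Orlicz norms at $p$ and at $Tp$ agree. Whenever $e^{|u|}$ is integrable, define
$$\Lambda(u)=\log\mathbb E_p(e^u|\mathcal G),\qquad\Gamma(u)=\Lambda(u)-\mathbb E_p(u|\mathcal G),\qquad\Delta(u)=\Lambda(u)+\Lambda(-u).$$
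These maps are a.s. convex in $u$, by Hölder's inequality. Jensen's inequality and monotonicity give
$$0\le\Gamma(u)\le\Delta(u),\qquad|\Lambda(u+w)-\Lambda(u)|\le\|w\|_\infty.\tag{3}$$
On $\frac12\mathcal B$ the variables $e^u$ are bounded in $L^2$, so $\Lambda$ is continuous there for convergence in probability.

**Proposition 3.2.** *The map $T$ sends $\mathcal E(p)$ into $\mathcal E(Tp)$ and is locally Lipschitz. It is differentiable at $p$, or $C^k$ near $p$, if and only if $\Lambda$, as a map from $\mathcal B$ to $L^{\Phi_1}(p)$, has that property at or near $0$. The same holds along exponential arcs.*

*Proof.* The inclusion follows from Theorem 2.1 and Jensen's inequality, as in [13, Proposition 4.15].

Jensen's inequality also gives $\cosh\Lambda(u)\le\mathbb E_p(\cosh u|\mathcal G)$, so $\|\Lambda(u)\|\le1$ on $\mathcal B$. Let $u,v\in\frac12\mathcal B$ with $d=\|u-v\|>0$, and put $w=v+(v-u)/(2d)\in\mathcal B$. Since $v=(u+2dw)/(1+2d)$, convexity gives $\Lambda(v)-\Lambda(u)\le2d\,|\Lambda(w)-\Lambda(u)|$. Exchanging $u$ and $v$, we obtain $\|\Lambda(v)-\Lambda(u)\|\le8d$.

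In the charts at $p$ and $Tp$, the map $T$ reads $\tilde\Lambda(u)=\Lambda(u)-\mathbb E_p\Lambda(u)$ (compare [10]). Conversely, for small centred $u$ and constant $c$,
$$\Lambda(u+c)=c+\tilde\Lambda(u)+K_p(u)-K_{Tp}(\tilde\Lambda(u)).$$
The remaining claims follow because $K_p$ and $K_{Tp}$ are analytic near $0$. ∎

For $A\in\mathcal F$, consider the posterior probability, the posterior variance and the log odds:
$$\theta_A=\mathbb P_p(A|\mathcal G),\qquad V_A=\theta_A(1-\theta_A),\qquad\ell_A=\log\frac{\theta_A}{1-\theta_A}.$$
Note that $V_A\le e^{-|\ell_A|}$.

**Definition 3.3.** For $\varepsilon>0$ and $s\ge0$, the *ambiguity rate* at $p$ is
$$I_p(\varepsilon,s)=-\log\sup\big\{\mathbb P_p(V_A>e^{-\varepsilon s}):A\in\mathcal F,\ \mathbb P_p(A)\le e^{-s}\big\}.$$
We consider the following conditions on it:

- $(\mathrm D)$: $\ \sup_{\varepsilon>0}\liminf_{s\to\infty}I_p(\varepsilon,s)/s=\infty$.
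- $(\mathrm C_k)$, for finite $k$: there is $\varepsilon>0$ with $I_p(\varepsilon,s)/s^k\to\infty$ as $s\to\infty$.
- $(\mathrm C_\omega)$: there is $\varepsilon>0$ with $I_p(\varepsilon,s)=\infty$ for all large $s$.

Since $I_p$ is nonincreasing in $\varepsilon$, we may always take $\varepsilon\le1$. The next lemma passes from events to functions. Below, $c_\varepsilon$ denotes a constant depending only on $\varepsilon$.

**Lemma 3.4.** *Let $0<\varepsilon\le1$ and $h\in\mathcal B$. There is a random variable $R$ with values in $\{0,1,\dots,\infty\}$ such that*
$$\mathbb P_p(R>n)\le2\sum_{j\ge n}e^{-I_p(\varepsilon,j)}\qquad(n\ge0)\tag{4}$$
*and $\Delta(\varepsilon h/4)\le\varepsilon R/2+c_\varepsilon$.*

*Proof.* By (1), the events $A_j^\pm=\{\pm h>j+2\}$ have probability at most $e^{-j}$. Let $R$ be the least $n\ge0$ such that $V_{A_j^\pm}\le e^{-\varepsilon j}$ for both signs and all $j\ge n$. Then (4) is a union bound.

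Let $\xi,\xi'$ be independent draws from the conditional law of $h$ given $\mathcal G$. Then $e^{\Delta(th)}$ is the mean of $e^{t(\xi-\xi')}$. Suppose that
$$|\xi-\xi'|>1\quad\text{and}\quad j+2<\max(|\xi|,|\xi'|)\le j+3$$
for some $j\ge R$. Then exactly one draw exceeds $j+2$, or exactly one is below $-j-2$. This has probability at most $2V_{A_j^+}+2V_{A_j^-}\le4e^{-\varepsilon j}$. In all other cases $|\xi-\xi'|\le2R+4$. Hence
$$e^{\Delta(\varepsilon h/4)}\le e^{\varepsilon(R+2)/2}+4\sum_{j\ge0}e^{\varepsilon(j+3)/2-\varepsilon j},$$
and the series converges. ∎

**Remark 3.5.** If $\liminf_sI_p(\varepsilon,s)/s>M>0$, then $\mathbb E_pe^{MR}$ is bounded over all $R$ satisfying (4). If $(\mathrm C_k)$ holds with this $\varepsilon$, these variables form a bounded family in $H_k$. Both facts follow by summing the tails in (4).

## 4. Main results on the smoothness of Markov maps

### 4.1. Characterizations

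No assumption on $\mu$, $\mathcal F$ or $\mathcal G$ is made in this subsection. We begin with differentiability at a single density.

**Theorem 4.1.** *Let $p\in\mathcal P(\mathcal F)$. These conditions are equivalent:*

*(i) $T$ is Fréchet differentiable at $p$;*

*(ii) the image of every exponential arc through $p$ is differentiable at $t=0$;*

*(iii) condition $(\mathrm D)$ holds at $p$.*

*The derivative is then $h\mapsto\mathbb E_p(h|\mathcal G)$.*

*Proof.* Clearly (i) implies (ii).

(ii) ⇒ (iii). For each $h$ we have $\|\Delta(th)\|=o(t)$. Fix $\eta>0$. The sets
$$F_m=\{h\in\mathcal B:\|\Delta(h/m)\|\le\eta/m\},\qquad m\ge2,$$
cover $\mathcal B$ and are closed for convergence in probability. Lemma 2.4 gives $m$ and a bounded $w$ such that $h=w+(s/2)1_A\in F_m$ whenever $s$ is large and $\mathbb P_p(A)\le e^{-s}$. For real $x$,
$$e^{\Delta(x1_A)}=(1-\theta_A+\theta_Ae^x)(1-\theta_A+\theta_Ae^{-x})\ge V_Ae^x.$$
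On $B=\{V_A>e^{-s/(4m)}\}$, this and (3) give, for large $s$,
$$\Delta(h/m)\ge\frac s{4m}-\frac{2\|w\|_\infty}m\ge\frac s{8m}.$$
Thus $\|1_B\|\le8\eta/s$, and $\mathbb P_p(B)\le4e^{-s/(8\eta)}$ by (2). It follows that $\liminf_sI_p(1/(4m),s)/s\ge1/(8\eta)$, where $\eta$ is arbitrary.

(iii) ⇒ (i). Let $h_n\in\mathcal B$ and $t_n\downarrow0$. We must show that $f_n=\Gamma(t_nh_n)/t_n\ge0$ tends to $0$ in norm. For $t\le1$ and $h\in\mathcal B$,
$$\mathbb E_p\Gamma(th)\le\mathbb E_p(e^{th}-1-th)\le4t^2,$$
so $f_n\to0$ in probability. Given $M>0$, choose $\varepsilon\le1$ with $\liminf_sI_p(\varepsilon,s)/s>M$. Once $t_n\le\varepsilon/4$, convexity, (3) and Lemma 3.4 give
$$f_n\le\frac4\varepsilon\,\Delta(\varepsilon h_n/4)\le2R_n+\frac{4c_\varepsilon}\varepsilon,$$
with $R_n$ satisfying (4). Remark 3.5 and Lemma 2.3, with $\lambda=M/2$, yield $\limsup_n\|f_n\|\le4/M$. Now let $M\to\infty$. ∎

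For higher orders we need a sufficient condition that also applies to subspaces.

**Lemma 4.2.** *Let $\mathbb V$ be a closed subspace of $\mathbb L$ and let $0<r\le1$. Suppose that $\{\Delta(h):h\in\mathbb V,\ \|h\|\le r\}$ is bounded in $H_k$. Then the restriction of $\Lambda$ to $\mathbb V$ is $C^k$ near $0$. For finite $k$, it is $C^k$ on the whole ball $\|u\|<r/2$.*

*Proof.* Conditional expectation is a bounded linear map, so it suffices to treat $\Gamma$. Write $\bar h=h-\mathbb E_p(h|\mathcal G)$. All of $u,v,h$ below belong to $\mathbb V$.

Let $k$ be finite and put $\mathbb E^u(f)=\mathbb E_p(fe^u|\mathcal G)/\mathbb E_p(e^u|\mathcal G)$. Let $\kappa_0(u)=\Gamma(u)$, and let $\kappa_n(u)(h_1,\dots,h_n)$ be the joint cumulant of $\bar h_1,\dots,\bar h_n$ under $\mathbb E^u$.

We first bound these cumulants. In the definition of $\mathbb E^u$ we may replace $u$ by $\bar u$, and the denominator is then at least $1$. So for $\|u\|,\|h\|\le r/2$,
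$$\mathbb E^u(e^{|\bar h|})\le e^{\Gamma(u+h)}+e^{\Gamma(u-h)}\le2e^G,\qquad G=\Delta(u+h)+\Delta(u-h).$$
Thus $(|\bar h|-G)^+$ has $n$th moment at most $2\,n!$ under $\mathbb E^u$, and
$$|\kappa_n(u)(h,\dots,h)|\le c_n\,\mathbb E^u(|\bar h|^n)\le c_n'(1+G^n).\tag{5}$$
For $1\le n\le k$, the right-hand sides form a bounded family in $H_1$, hence in norm. By polarization, $\kappa_n(u)$ is a bounded $n$-linear map into $L^{\Phi_1}(p)$.

Next we prove continuity in $u$. Let $u_i\to u$ with $\|u\|<r/2$, and let $\|h_i\|\le r/2$. Then $e^{u_i}\to e^u$ in $L^2$, and each power $\bar h_i^{\,j}$ is bounded in $L^2$. Hence $\mathbb E_p(\bar h_i^{\,j}e^u|\mathcal G)$ is bounded in $L^1$, and $\mathbb E_p(\bar h_i^{\,j}(e^{u_i}-e^u)|\mathcal G)\to0$ in $L^1$. Cumulants are polynomials in moments, so
$$(\kappa_n(u_i)-\kappa_n(u))(h_i,\dots,h_i)\to0\quad\text{in probability}.$$
For $1\le n\le k$, the convergence holds in norm by (5) and Lemma 2.3. As the $h_i$ are arbitrary, $\kappa_n$ is continuous in the operator norm.

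Finally, let $0\le n<k$ and $\|u\|,\|u+v\|<r/2$. Differentiation under the conditional law of $(u,v,h_1,\dots,h_n)$ gives, a.s.,
$$(\kappa_n(u+v)-\kappa_n(u))(h_1,\dots,h_n)=\int_0^1\kappa_{n+1}(u+tv)(h_1,\dots,h_n,v)\,dt.$$
The integrand is norm continuous, so this is also an identity in $L^{\Phi_1}(p)$. It shows that $\kappa_{n+1}$ is the Fréchet derivative of $\kappa_n$. Hence $\Gamma$ is $C^k$.

Now let $k=\omega$, with $\Delta(h)\le c$ for $\|h\|\le r$. Then $\mathbb E_p(e^{|\bar h|}|\mathcal G)\le2e^c$ on this ball, so
$$\frac1{n!}\big\|\mathbb E_p(\bar h^n|\mathcal G)\big\|_\infty\le2e^c(\|h\|/r)^n.$$
Thus $e^{\Gamma(h)}$ is a convergent power series with values in the Banach algebra $L^\infty$ and constant term $1$. Its logarithm is analytic near $0$. ∎

**Theorem 4.3.** *Let $p\in\mathcal P(\mathcal F)$ and $k\in\{1,2,\dots\}\cup\{\omega\}$. These conditions are equivalent:*

*(i) $T$ is $C^k$ in a neighbourhood of $p$;*

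*(ii) in some neighbourhood of $p$, the image of every exponential arc is a $C^k$ curve;*

*(iii) condition $(\mathrm C_k)$ holds at $p$;*

*(iv) $\Delta(h)\in H_k$ for all $h$ in a neighbourhood of $0$ in $\mathbb L$.*

*Proof.* Clearly (i) implies (ii). Under (iii), Lemma 3.4 and Remark 3.5 show that $\{\Delta(h):\|h\|\le\varepsilon/4\}$ is bounded in $H_k$. This gives (iv), and it gives (i) by Lemma 4.2.

*(ii) ⇒ (iii) for finite $k$.* Put $a_i=(-1)^{k+1-i}\binom{k+1}i$ and
$$D(u,h)=\sum_{i=0}^{k+1}a_i\Lambda(u+ih).$$
This difference annihilates polynomials of degree at most $k$. By Taylor's formula there is therefore $0<\rho\le1/4$ such that $\|D(\rho u,th)\|=o(t^k)$ for all $u,h\in\mathcal B$.

Let $\sigma(x)=\log(1+e^x)$ and $g(x)=\sum_ia_i\sigma(x+i/2)$. As $x\to-\infty$, we have $g(x)\sim(e^{1/2}-1)^{k+1}e^x$. So there are $c>0$ and a closed interval $J$ of length one, depending only on $k$, with $g\ge2c$ on $J$.

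Fix $\eta>0$ and apply Lemma 2.4 to the closed sets
$$F_m=\{(u,h)\in\mathcal B^2:\|D(\rho u,th)\|\le\eta t^k\text{ for }0<t\le1/m\},\qquad m\ge4(k+1).$$
We obtain $m$ and bounded $w_1,w_2$. Let $s\ge m$ be large, let $\mathbb P_p(A)\le e^{-s}$, and let $j$ be an integer with $|j|\le\rho s/2$. The choice $u=w_1+(j/\rho)1_A$, $h=w_2+(s/2)1_A$, $t=1/s$ gives
$$\big\|D\big(\rho w_1+j1_A,\ \tfrac121_A+w_2/s\big)\big\|\le\eta s^{-k}.\tag{6}$$

On $\{V_A>0\}$ we have
$$\Lambda(\rho w_1+x1_A)=\log\mathbb E_p(e^{\rho w_1}1_{A^c}|\mathcal G)+\sigma(\ell'+x),\qquad\ell'=\log\frac{\mathbb E_p(e^{\rho w_1}1_A|\mathcal G)}{\mathbb E_p(e^{\rho w_1}1_{A^c}|\mathcal G)},$$
and $|\ell'-\ell_A|\le2\|w_1\|_\infty$. By (3), the variable in (6) differs there from $g(\ell'+j)$ by at most $2^{k+1}(k+1)\|w_2\|_\infty/s$. For large $s$ it is thus at least $c$ on
$$B_j=\{V_A>0,\ \ell'+j\in J\}.$$
From (6) and (2) we get $\mathbb P_p(B_j)\le4e^{-cs^k/\eta}$.

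On $\{V_A>e^{-\rho s/4}\}$ we have $|\ell'|\le\rho s/4+2\|w_1\|_\infty$. For large $s$, this event is therefore covered by the $B_j$ with $|j|\le\rho s/2$. Hence
$$I_p(\rho/4,s)\ge cs^k/\eta-\log(4s+4).$$
Since $\rho$ and $c$ do not depend on $\eta$, condition $(\mathrm C_k)$ follows.

*(ii) ⇒ (iii) for $k=\omega$.* We use only that $t\mapsto\Lambda(th)$ is analytic at $0$ for each $h\in\mathbb L$. The first step is the usual argument for maps that are analytic on lines; see Bochnak and Siciak [3].

Let $Q_n(h)$ be the $n$th cumulant of $h$ given $\mathcal G$, divided by $n!$. Then $Q_n:\mathbb L\to L^1(p)$ is a continuous homogeneous polynomial of degree $n$. Moreover, $Q_n(h)$ is the $n$th coefficient of the norm convergent expansion of $\Lambda(th)$, because both are limits of the same difference quotients. So the norm closed sets
$$\{h:\mathbb E_p|Q_n(h)|\le m^n\text{ for all }n\ge1\},\qquad m\ge1,$$
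cover $\mathbb L$. One of them contains a closed ball, with centre $h_0$ and radius $\delta$ say. Apply the identity
$$n!\,Q_n(h)=\sum_{i=0}^n(-1)^{n-i}\binom niQ_n(h_0+ih)$$
with $\|h\|=\delta/n$. By homogeneity, $\mathbb E_p|Q_n(h)|\le(b\|h\|)^n$ for all $h$, where $b=2em/\delta$.

If $\mathbb P_p(A)\le e^{-s}$, then $\|1_A\|\le1/s$, so $\sum_n|Q_n(1_A)|(s/(2b))^n<\infty$ a.s. Thus the Taylor series of $\log(1-\theta_A+\theta_Ae^z)$ a.s. converges in the complex disc $|z|<s/(2b)$. Consequently $1-\theta_A+\theta_Ae^z$ has no zero in that disc. On $\{V_A>0\}$ it vanishes at $z=-\ell_A+\mathrm i\pi$, so $|\ell_A|\ge s/(2b)-\pi$. Hence $V_A\le e^{-s/(4b)}$ a.s. for $s\ge4\pi b$, which is $(\mathrm C_\omega)$.

*(iv) ⇒ (iii).* Suppose that $\Delta(h)\in H_k$ for $\|h\|\le2r\le1$. In a finite-dimensional subspace $\mathbb V$, the ball of radius $r$ lies in the convex hull of finitely many points $h_i$ of norm at most $2r$. On that ball $0\le\Delta\le\sum_i\Delta(h_i)$, so Lemma 4.2 applies to $\mathbb V$. For finite $k$, the choice $\mathbb V=\operatorname{span}(u,h)$ gives (ii). For $k=\omega$, the choice $\mathbb V=\mathbb Rh$ gives the property used in the previous step. ∎

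### 4.2. Atomless spaces and hypercontractivity

In this subsection and the next, **$\mu$ has no atoms on $\mathcal F$**. We first separate the part of the space on which the output determines the input.

**Definition 4.4.** The *noise set* $N\in\mathcal G$ is the essential union of the events $\{V_A>0\}$, $A\in\mathcal F$. For integrable $\mathcal F$-measurable $f$ we put $S_pf=1_N\mathbb E_p(f|\mathcal G)$.

The set $N$ does not depend on $p$, since all the measures $\mathbb P_p$ are equivalent. Outside $N$, the conditional law of each $\mathcal F$-measurable variable is a point mass, so $\Delta=0$ there. On $N$, the absence of atoms lets us strengthen Lemma 3.4.

**Lemma 4.5.** *Assume $(\mathrm D)$ at $p$. For $0<\varepsilon\le1$ and $h\in\mathcal B$, there is $R$ satisfying (4) such that*
$$1_N\Lambda(\varepsilon|h|/2)\le\varepsilon R/2+c_\varepsilon.$$

*Proof.* Let $0<\delta<1/16$. We first construct a finite partition $\Pi\subset\mathcal F$ with
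$$\mathbb P_p\Big(N\cap\Big\{\max_{C\in\Pi}\theta_C>\delta\Big\}\Big)\le\delta.\tag{7}$$
Choose $A_1,\dots,A_m$ and $c>0$ such that $N'=\{\max_iV_{A_i}>c\}$ satisfies $\mathbb P_p(N\setminus N')\le\delta/2$. Let $\Pi$ be generated by the $A_i$ and by a partition into $n$ events of probability $1/n$. It has at most $2^mn$ cells, and on $N'$ each cell satisfies $1-\theta_C>c$.

By $(\mathrm D)$ there is $\varepsilon_0>0$ such that, for large $n$, every cell has $\mathbb P_p(V_C>n^{-\varepsilon_0})\le n^{-2}$. So on $N'$, outside an event of probability at most $2^m/n$, all cells have $\theta_C\le n^{-\varepsilon_0}/c$. This gives (7) for large $n$.

Now let $\mathbb P_p(A)\le e^{-s}$, where $e^{-\varepsilon s}<1/10$. Form $A'\subseteq A$ by keeping each set $A\cap C$, $C\in\Pi$, independently with probability $1/2$. Fix a point of $\mathcal X$ at which $\theta_A>1/2$ and $\max_C\theta_C\le\delta$. There $\theta_{A'}$ has mean in $[1/4,1/2]$ and variance at most $\delta/4$. By Chebyshev's inequality it lies in $[1/8,5/8]$, so that $V_{A'}>1/10$, with probability at least $1-16\delta$. Fubini's theorem gives
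$$e^{-I_p(\varepsilon,s)}\ge(1-16\delta)\big(\mathbb P_p(N\cap\{\theta_A>1/2\})-\delta\big).$$
Let $\delta\to0$. Since $\theta_A\le2V_A$ wherever $\theta_A\le1/2$, we obtain
$$\mathbb P_p(1_N\theta_A>10e^{-\varepsilon s})\le2e^{-I_p(\varepsilon,s)}.\tag{8}$$
This inequality is trivial when $e^{-\varepsilon s}\ge1/10$, so it holds for all $s\ge0$.

Finally, let $R$ be the least $n\ge0$ such that $1_N\theta_{\{|h|>j+2\}}\le10e^{-\varepsilon j}$ for all $j\ge n$. Then (8) gives (4), and on $N$,
$$\mathbb E_p(e^{\varepsilon|h|/2}|\mathcal G)\le e^{\varepsilon(R+2)/2}+10\sum_{j\ge0}e^{\varepsilon(j+3)/2-\varepsilon j}.\qquad∎$$

**Theorem 4.6.** *Let $\mu$ be atomless on $\mathcal F$ and let $p\in\mathcal P(\mathcal F)$.*

*(a) $T$ is differentiable at $p$ if and only if, for every $M\ge1$, there is $a\in(1,\infty)$ such that $S_p$ maps $L^a(p)$ into $L^{Ma}(p)$.*

*(b) For $k\in\{1,2,\dots\}\cup\{\omega\}$, the map $T$ is $C^k$ on $\mathcal E(p)$ if and only if*
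$$1_N\log\frac{Tq}{Tp}\in H_k\quad\text{for every }q\in\mathcal E(p).$$

*Proof.* (a) Assume $(\mathrm D)$. Choose $\varepsilon\le1$ with $\liminf_sI_p(\varepsilon,s)/s>M$ and put $a=2/\varepsilon$. If $\mathbb E_p|f|^a\le1$, then $h=\log^+(|f|^a)$ belongs to $\mathcal B$ and $|f|\le e^{\varepsilon h/2}$. By Lemma 4.5, $|S_pf|^{Ma}$ is at most a constant times $e^{MR}$, which is integrable by Remark 3.5.

Conversely, suppose that $S_p$ maps $L^a$ into $L^{Ma}$. It is then bounded, by the closed graph theorem. Since $V_A\le S_p1_A$, Markov's inequality gives
$$\mathbb P_p(V_A>e^{-s/(2a)})\le Ce^{Ms/2}\,\mathbb P_p(A)^M\le Ce^{-Ms/2}$$
whenever $\mathbb P_p(A)\le e^{-s}$. As $M$ is arbitrary, $(\mathrm D)$ holds.

(b) Suppose that $T$ is $C^k$ on $\mathcal E(p)$. Then $(\mathrm C_k)$, and hence $(\mathrm D)$, holds at each $q\in\mathcal E(p)$. Apply Lemma 4.5 and Remark 3.5 at $q$, together with $|\Lambda(u)|\le\Lambda(|u|)$. They show that $1_N\log(Tq'/Tq)\in H_k$ for all $q'$ near $q$. So the class of $1_N\log(Tq/Tp)$ modulo $H_k$ is locally constant in $q$. It is zero at $p$, and $\mathcal E(p)$ is connected.

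Conversely, let $q\in\mathcal E(p)$ and $q_\pm\propto e^{\pm h}q$ with $h$ small. The functional $\Delta$ at $q$ is
$$\Delta(h)=1_N\Big(\log\frac{Tq_+}{Tp}+\log\frac{Tq_-}{Tp}-2\log\frac{Tq}{Tp}+\text{const}\Big).$$
It belongs to $H_k$, so Theorem 4.3 applies at $q$. ∎

The two ends of this scale are the properties known, for semigroups, as supercontractivity and ultracontractivity; see Davies and Simon [6].

**Corollary 4.7.** *Let $\mu$ be atomless on $\mathcal F$.*

*(a) $T$ is $C^1$ on $\mathcal E(p)$ if and only if $S_p$ maps $L^a(p)$ into $L^b(p)$ for all $1<a,b<\infty$.*

*(b) $T$ is analytic on $\mathcal E(p)$ if and only if $S_p$ maps $L^a(p)$ into $L^\infty$ for all $a>1$. When $N=\mathcal X$, this is equivalent to $T(\mathcal E(p))\subseteq\mathcal M(Tp)$.*

*Proof.* We use Theorem 4.6(b) with $k=1$ and $k=\omega$. If $0\le f\in L^a(p)$, then $q\propto(1+f)p$ belongs to $\mathcal E(p)$, and $Tq/Tp\propto1+\mathbb E_p(f|\mathcal G)$. This proves necessity.

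For sufficiency, let $q\in\mathcal E(p)$ and $u=\log(q/p)$. There are $a>1$ and $\delta>0$ with $e^u,e^{\delta|u|}\in L^a(p)$. Jensen's inequality gives
$$-\frac1\delta\log\mathbb E_p(e^{\delta|u|}|\mathcal G)\le\log\frac{Tq}{Tp}=\log\mathbb E_p(e^u|\mathcal G).\tag{9}$$
The hypothesis on $S_p$ therefore controls both tails of $\log(Tq/Tp)$ on $N$. The last assertion follows from Theorem 2.1. ∎

### 4.3. Restrictions along a filtration

For restrictions, no intermediate order of smoothness is possible.

**Theorem 4.8.** *Let $\mu$ be atomless on $\mathcal F$ and let $\mathcal G\subseteq\mathcal F$. These conditions are equivalent:*

*(i) $T$ is differentiable at some density;*

*(ii) $T$ is analytic on all of $\mathcal P(\mathcal F)$;*

*(iii) $N$ is a finite, possibly empty, union of atoms of $\mathcal G$.*

*Proof.* Clearly (ii) implies (i). Under (iii), every $S_p$ maps $L^1(p)$ into $L^\infty$, so Corollary 4.7 gives (ii).

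If (iii) fails, fix any $p$. Then $N$ contains disjoint sets $B_n\in\mathcal G$ with $0<\mathbb P_p(B_n)\le4^{-n}$. For any $a>1$, the function $f=\sum_n\mathbb P_p(B_n)^{-1/(2a)}1_{B_n}$ lies in $L^a\setminus L^{2a}$ and satisfies $S_pf=f$. By Theorem 4.6(a), $T$ is not differentiable at $p$. ∎

Condition (iii) says that, outside finitely many atoms of $\mathcal G$, the two $\sigma$-algebras agree up to null sets.

**Example 4.9.** On $[0,1]$ with Lebesgue measure, take $\mathcal F_t=\sigma([0,s]:s\le t)$, as in [13, Example 4.18]. For $t<1$ the noise set is the single atom $(t,1]$. Every restriction $q\mapsto q_t$ is therefore analytic.

**Counterexample 4.10.** Let $(\mathcal F_t)_{t\le1}$ be generated by a Brownian motion $W$, with $\mathcal F=\mathcal F_1$, and let $0<t<1$. The event $\{W_1>W_t\}$ shows that $N=\mathcal X$, and $\mathcal F_t$ has no atoms. So $q\mapsto q_t$ is nowhere differentiable. By Theorem 4.1, through every density there passes an exponential arc whose image has no velocity there.

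The same holds for marginalization onto $x$ on the unit square, where the failure at $p=1$ can be seen directly. For $h(x,y)=\operatorname{sgn}(y-\frac12)\log x$ we have $\Lambda(th)=\log\cosh(t\log x)$, so $\Lambda(th)/t\to0$ a.s. But $e^{\Lambda(th)/|t|}\ge2^{-1/|t|}/x$ is not integrable, so $\|\Lambda(th)/t\|\ge1$ for all small $t\ne0$.

Any nonconstant continuous martingale is an obstruction of this kind.

**Corollary 4.11.** *Let $(\mathcal F_t)_{t\in[0,1]}$ be a filtration with $\mu$ atomless on $\mathcal F=\mathcal F_1$. If each restriction $q\mapsto q_t$ is differentiable at some density, then every continuous martingale is constant in time.*

*Proof.* Let $Z$ be a continuous martingale. By optional stopping, after any stopping time it moves by $\delta$ in a prescribed direction, before moving by $\delta$ in the other, with conditional probability at most $1/2$. A nonconstant continuous path prescribes arbitrarily many successive moves of this kind as $\delta\to0$. So $Z$ follows any given nonconstant path with probability zero.

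On an atom of $\mathcal F_t$, the path of $Z$ up to time $t$ is deterministic, hence constant. Outside the noise set of $\mathcal F_t$ we have $Z_r=\mathbb E_\mu(Z_r|\mathcal F_t)=Z_t$ for $r\ge t$. By Theorem 4.8, almost every path is therefore constant on $[0,t]$ or on $[t,1]$, for each rational $t$. By continuity it is constant. ∎

### 4.4. Mixtures and convolutions

Although $\mathcal E(p)$ is convex, convex combination is not a differentiable operation on an atomless space.

**Proposition 4.12.** *On an atomless probability space, let $p$ be a positive density and $0<\lambda<1$. The map $q\mapsto\lambda q+(1-\lambda)p$ is locally Lipschitz and nowhere differentiable.*

*Proof.* This is the Markov map whose output $Y$ equals the input $X$ with probability $\lambda$ and is otherwise an independent draw from $p$. It is locally Lipschitz by Proposition 3.2. At any $q$,
$$\mathbb E_q(f(X)|Y)=w(Y)f(Y)+(1-w(Y))\,\mathbb E_qf,\qquad w=\frac{\lambda q}{\lambda q+(1-\lambda)p}\in(0,1).$$
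In particular $N$ is the whole space. Choose $c>0$ such that $\{w>c\}$ is not null. For each $a>1$, this set supports a nonnegative $f\in L^a(q)\setminus L^{2a}(q)$. Then $S_qf\ge cf(Y)$, and the density of $Y$ is at least $\lambda q$, so $S_qf\notin L^{2a}$. Theorem 4.6(a) concludes the proof. ∎

Finally, all levels of the hierarchy are distinct. Let $T_\alpha$ denote convolution with the density proportional to $e^{-|z|^\alpha}$ on $\mathbb R$.

**Proposition 4.13.** *On the maximal exponential model of the standard Gaussian density $\gamma$:*

*(a) $T_1$ is analytic;*

*(b) for $1<\alpha<2$ and finite $k$, the map $T_\alpha$ is $C^k$ if and only if $\alpha<2k/(2k-1)$;*

*(c) $T_2$ is nowhere differentiable.*

*On the maximal exponential model of the uniform density on $[0,1]$, the map $T_2$ is $C^\infty$ but not analytic.*

The computations are given in the Appendix.

## Appendix

We prove Proposition 4.13. Let $X$ be the input and $Y$ the output. The posterior law of $X$ has a positive density, so $N$ is the whole space. Put
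$$F_q(y)=\mathbb E_q\exp(|y|^\alpha-|y-X|^\alpha).$$
Under $q$, the density of $Y$ is a fixed constant times $e^{-|y|^\alpha}F_q(y)$, so $T_\alpha q/T_\alpha\gamma=F_q/F_\gamma$. For $q\in\mathcal E(\gamma)$, Theorem 2.1 and Hölder's inequality give $\delta>0$ with $\mathbb E_qe^{\delta X^2}<\infty$.

*The case $\alpha=1$.* Here $\mathbb E_qe^{-|X|}\le F_q\le\mathbb E_qe^{|X|}$. So $\log(F_q/F_\gamma)$ is bounded, and Theorem 4.6(b) gives (a).

*The case $1<\alpha<2$.* Put $b=\alpha\operatorname{sgn}(y)|y|^{\alpha-1}$. The function $|z|^\alpha$ is convex, and its derivative is $(\alpha-1)$-Hölder with constant $2\alpha$. Therefore
$$0\le|y-x|^\alpha-|y|^\alpha+bx\le2|x|^\alpha,$$
and
$$\mathbb E_qe^{bX-2|X|^\alpha}\le F_q(y)\le\mathbb E_qe^{bX}.$$
Using Jensen's inequality on the left and $bX\le\delta X^2+b^2/(4\delta)$ on the right, we get $|\log F_q|\le C_q(1+b^2)$.

This order is attained. A centred Gaussian density $q$ of variance $v$ belongs to $\mathcal E(\gamma)$. Since $2|x|^\alpha\le\eta x^2+C_\eta$ for each $\eta>0$, the same bounds give $\log F_q(y)\sim vb^2/2$ as $|y|\to\infty$. For $v=2$ we obtain $\log(F_q/F_\gamma)\sim b^2/2$.

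By Theorem 4.6(b), $T_\alpha$ is thus $C^k$ if and only if $|Y|^{2\alpha-2}\in H_k$. Under $\gamma$, the density of $Y$ is $\exp(-(1+o(1))|y|^\alpha)$. The condition is therefore $k(2\alpha-2)<\alpha$, which is (b).

*The case $\alpha=2$.* Fix $q\in\mathcal E(\gamma)$. The function $\psi(y)=\log F_q(y)=\log\mathbb E_qe^{2yX-X^2}$ is convex, with $\psi(0)\le0$ and $\psi'(y)=2\,\mathbb E_q(X|Y=y)$. By Theorem 2.1 and Hölder's inequality, $\mathbb P_q(r\le X\le2r)\ge e^{-Cr^2}$ for some $C$ and all large $r$. Taking $r=y/(C+4)$, we find for large $y$ that
$$\psi(y)\ge2yr-(C+4)r^2=\frac{y^2}{C+4}.$$
By convexity, $\mathbb E_q(X|Y=y)\ge cy$ for some $c>0$ and all large $y$. The density of $Y$ is also at least a constant times $e^{-y^2}$ there.

For any $a>1$, the function $f=e^{\delta X^2/a}$ belongs to $L^a(q)$, and Jensen's inequality gives $(S_qf)^{Ma}\ge e^{M\delta c^2Y^2}$ for large $Y$. When $M\delta c^2\ge1$ this is not integrable, whatever $a$ is. Theorem 4.6(a) gives (c).

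*The uniform density $p$.* The posterior density is proportional to $e^{2yx-x^2}$ on $[0,1]$, so it is at most $C(1+|y|)$. By (9), every $q\in\mathcal E(p)$ satisfies
$$\Big|\log\frac{T_2q}{T_2p}\Big|\le C_q\log(2+|Y|).$$
The right-hand side lies in $H_k$ for every finite $k$, so $T_2$ is $C^\infty$. For $q(x)=2x$, which belongs to $\mathcal E(p)$, the ratio $T_2q/T_2p=2\,\mathbb E_p(X|Y=y)$ tends to $0$ as $y\to-\infty$. Hence $T_2q\notin\mathcal M(T_2p)$, and $T_2$ is not analytic by Corollary 4.7. ∎
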